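\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Mal}{\mathcal{M}}
\newcommand{\dkt}{d_{\mathsf{kt}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Learning Mixtures of Two Mallows Models\\ by Exchanging Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Blum, Sheffet and Vijayaraghavan proved that the parameters of a mixture of two Mallows models can be learned in polynomial time. We give a short, elementary proof of their theorem. The algorithm lists candidate rankings by weighted majority votes and returns the candidate mixture of highest likelihood. Both steps are analyzed through one identity: exchanging two adjacent blocks of a ranking multiplies its probability by a factor that does not depend on the rest of the ranking. The proof uses neither tensor decomposition nor Zagier's determinant, and it covers any number $n\ge3$ of elements, which is best possible.
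\end{abstract}

\section{Introduction}

The \emph{Mallows model}~\cite{Mallows} describes a population whose members hold noisy copies of one central ranking $\pi$ of $n$ elements. A ranking $\sigma$ is drawn with probability proportional to $\phi^{\dkt(\sigma,\pi)}$, where $\phi\in(0,1)$ is a scaling parameter and $\dkt$ counts the pairs on which two rankings disagree. A population made of two groups gives a \emph{mixture} of two such models, with weights $w_1,w_2$, scaling parameters $\phi_1,\phi_2$ and central rankings $\pi_1,\pi_2$. Awasthi, Blum, Sheffet and Vijayaraghavan~\cite{ABSV} showed that such a mixture can be learned efficiently. This paper gives a simpler proof of their result.

\head{Informal Theorem.} \emph{From independent samples of a mixture of two Mallows models, one can find the central rankings exactly and the other parameters to within $\epsilon$, with time and sample size polynomial in $n$, $1/\epsilon$, $1/w_i$ and $1/(\phi_i(1-\phi_i))$.}

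\medskip
The proof in~\cite{ABSV} decomposes a tensor of top-three frequencies to find prefixes of the central rankings. Further procedures complete the prefixes and treat the cases in which the tensor is degenerate. Liu and Moitra~\cite{LM} gave a different proof, which extends to any fixed number $k$ of components when $n\ge10k^2$. They start from Zagier's formula~\cite{Zagier} for the determinant of the $n!\times n!$ matrix $(\phi^{\dkt(\sigma,\pi)})$, deduce that any few columns are robustly independent, and then extend this to unequal scaling parameters. When the components share one known scaling parameter, Chierichetti et al.~\cite{CDKL} proved identifiability, and Mao and Wu~\cite{MW}, again using Zagier's formula, obtained sample size logarithmic in $n$.

\head{Intuition and a First Attempt.} A single Mallows model can be learned by a majority vote on each pair of elements (see, e.g.,~\cite{CPS}). For a mixture this fails, since the two groups may cancel each other on every pair~\cite{ABSV}. We therefore remove one group from the vote. Suppose that $b$ immediately follows $a$ in $\pi_1$, while $\pi_2$ prefers $b$ to $a$. Give weight $1$ to the samples in which $b$ immediately follows $a$, weight $-\phi_2$ to those in which $a$ immediately follows $b$, and weight $0$ to the rest. On any pair of other elements, the expected vote of the second group is now zero, and that of the first agrees with $\pi_1$. Trying all choices of $a$, $b$ and $\phi_2$ gives a short list containing both central rankings.

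\head{Overview of Techniques.} We choose from this list by maximum likelihood. The main task is to show that two mixtures that are close as distributions have close parameters. Their difference is a linear combination of four Mallows models, and we cancel three of these in turn, as above. After each cancellation we glue the two exchanged pieces into one block, which can itself be exchanged in the next step. We keep the model with the smallest scaling parameter, because this choice ensures that no step cancels it by accident.

The closest earlier argument is that of Liu and Moitra~\cite{LM}. From it we take the use of contiguous blocks, the cancellation of a component on an adjacent pair, and the plan of testing candidates by means of robust linear independence. Mao and Wu~\cite{MW} also use a pair on which the central rankings disagree to tell the components apart. Our simplification has two sources. Repeated gluing treats overlapping pairs, and both equal and unequal scaling parameters, by the same step, so no determinant is needed. And the weighted vote orders all but two elements at once, so there is no prefix to extend.

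\head{Limits of the statement.} The theorem needs two provisos, which its statement in~\cite{ABSV} leaves implicit. First, $n\ge3$: on two elements, the equal mixture of the two opposite models with a common $\phi$ is uniform for every $\phi$. Second, the weights cannot be learned when the two components coincide, or nearly coincide. Section~\ref{sec:alg} makes this precise.

\head{Organization.} Section~\ref{sec:prelim} states four basic properties of the model, and Section~\ref{sec:alg} gives the algorithm and the theorem. Sections~\ref{sec:props}--\ref{sec:wrap} contain all the proofs.

\section{Notations and Properties of the Mallows Model}\label{sec:prelim}

Throughout, $n\ge3$. A ranking is a word listing the $n$ elements from best to worst. Let $s_\pi(x,y)$ be $1$ if $x$ precedes $y$ in $\pi$, and $-1$ otherwise. For disjoint words $u,v$, put $s_\pi(u,v)=\sum_{x\in u,\,y\in v}s_\pi(x,y)$. For a real function $\nu$ on rankings and a set $E$ of rankings, put $\|\nu\|_E=\sum_{\sigma\in E}|\nu(\sigma)|$. We omit $E$ when it consists of all rankings.

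\begin{definition}[Models and mixtures]
The Mallows model $\Mal(\phi,\pi)$ gives $\sigma$ the probability $\phi^{\dkt(\sigma,\pi)}/Z(\phi)$, where $Z(\phi)=\prod_{i=1}^n(1+\phi+\dots+\phi^{i-1})$. A mixture is $\mu=w_1M_1+w_2M_2$, where $M_i=\Mal(\phi_i,\pi_i)$, $w_i,\phi_i\in(0,1)$ and $w_1+w_2=1$. It is \emph{$\gamma$-bounded} if $\gamma\le1/n$ and $w_1,w_2,\phi_1,\phi_2\in[\gamma,1-\gamma]$.
\end{definition}

\begin{definition}[Links and blocks]
A pair $(a,b)$ is a \emph{link} of a ranking if $b$ immediately follows $a$ in it. Let $J$ be a set of links of $\pi$. Cutting $\pi$ at all its other links gives the \emph{blocks} of $J$. We write $E_J$ for the set of rankings that have every pair in $J$ as a link. These are the concatenations of the blocks in any order.
\end{definition}

By transitivity, every ranking $\rho\ne\pi$ \emph{reverses} some link $(a,b)$ of $\pi$, meaning that $s_\rho(a,b)=-1$. In the next four lemmas, $M=\Mal(\phi,\pi)$.

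\begin{lemma}[Exchange]\label{lem:exchange}
If $\sigma$ contains $uv$ as a contiguous subword, and $\sigma'$ is obtained by replacing it with $vu$, then $M(\sigma')=\phi^{s_\pi(u,v)}M(\sigma)$.
\end{lemma}

\begin{lemma}[Blocks; cf.\ {\cite[Lemma 1]{LM}}]\label{lem:blocks}
For every set $J$ of links of $\pi$, $M(E_J)\ge n^{-2|J|}$.
\end{lemma}

\begin{lemma}[Majority]\label{lem:majority}
If $x$ precedes $y$ in $\pi$, and the set $E$ is closed under swapping $x$ and $y$, then $\sum_{\sigma\in E}M(\sigma)s_\sigma(x,y)\ge\frac{1-\phi}{2}M(E)$.
\end{lemma}

\begin{lemma}[Perturbation; cf.\ {\cite[Lemma 2.6]{ABSV}}]\label{lem:perturb}
Let $M'=\Mal(\phi',\pi)$, where $\phi,\phi'\ge\gamma$ and $\gamma\le1/n$. Then $\|M-M'\|$ and every $|\ln M(\sigma)-\ln M'(\sigma)|$ are at most $\gamma^{-3}|\phi-\phi'|$.
\end{lemma}

\section{Algorithm Overview}\label{sec:alg}

The algorithm has one parameter $\gamma\le1/n$, the reciprocal of an integer. We make no attempt to optimize exponents. Set
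\[
\eta=\gamma^{73^4},\qquad N=\eta^{-3},\qquad
G=\{\text{multiples of }N^{-2}\text{ in }[\gamma,1-\gamma]\}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} \textbf{Input:} $\gamma$ and $N$ independent samples from $\mu$.
\begin{enumerate}
\item \textsc{Vote}. Start with an empty list $L$. For all elements $a\ne b$ and all $t\in G$:
\begin{enumerate}
\item Give a sample $\sigma$ the weight $g(\sigma)=1$ if it has the link $(a,b)$, $g(\sigma)=-t$ if it has the link $(b,a)$, and $g(\sigma)=0$ otherwise.
\item For distinct $x,y\notin\{a,b\}$, say that $x$ beats $y$ if the sum of $g(\sigma)s_\sigma(x,y)$ over the samples is positive. Sort these $n-2$ elements by decreasing number of wins, breaking ties arbitrarily.
\item Insert the word $ab$ in each of the $n-1$ possible places, and add the results to $L$.
\end{enumerate}
\item \textsc{Select}. Among the mixtures with $\hat\pi_1,\hat\pi_2\in L$ and $\hat w_1,\hat\phi_1,\hat\phi_2\in G$, output one, $\hat\mu$, under which the samples are most likely.
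\end{enumerate}
\hrule\medskip

\begin{theorem}[cf.\ {\cite[Theorem 3.1]{ABSV}}]\label{thm:main}
Let $\mu$ be a mixture of two Mallows models on $n\ge3$ elements, let $\epsilon>0$, and suppose that
\[
\gamma\le\min\{\epsilon,\ 1/n,\ w_1,\ w_2,\ \phi_1(1-\phi_1),\ \phi_2(1-\phi_2)\}.
\]
Algorithm 1 uses $\poly(1/\gamma)$ samples and time. With probability at least $1-n^{-3}$, its output satisfies $\|\hat\mu-\mu\|\le\epsilon$ and, after relabeling its components, for $i=1,2$:
\begin{enumerate}
\item $\hat\pi_i=\pi_i$ and $|\hat\phi_i-\phi_i|\le\epsilon$;
\item $|\hat w_i-w_i|\le\epsilon$, unless both $\pi_1=\pi_2$ and $|\phi_1-\phi_2|<\gamma$.
\end{enumerate}
\end{theorem}

No knowledge of the parameters is needed: given a supply of samples, use the smallest $\gamma$ that it allows. The exception in item 2 is unavoidable. If $\pi_1=\pi_2$, then by Lemma~\ref{lem:perturb} any change of weights moves $\mu$ by at most $\gamma^{-3}|\phi_1-\phi_2|$, so every algorithm needs $\Omega(\gamma^3/|\phi_1-\phi_2|)$ samples to tell $w_1=1/3$ from $w_1=1/2$. When $\phi_1\ne\phi_2$, taking $\gamma\le|\phi_1-\phi_2|$ removes the exception.

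\head{The \textsc{Vote} procedure.} Most choices of $(a,b,t)$ give useless rankings, but one good choice for each component is enough.

\begin{lemma}[Candidates]\label{lem:list}
If $\mu$ is $\gamma$-bounded, then $\pi_1,\pi_2\in L$ except with probability $n^2e^{-N\gamma^{12}/2}$.
\end{lemma}

\head{The \textsc{Select} procedure.} A standard likelihood bound will show that $\|\hat\mu-\mu\|\le\eta$. The next lemma turns this into a statement about parameters.

\begin{lemma}[Robust identifiability]\label{lem:ident}
If $\mu$ and $\hat\mu$ are any two $\gamma$-bounded mixtures with $\|\hat\mu-\mu\|\le\eta$, then after relabeling, items 1 and 2 of Theorem~\ref{thm:main} hold with $\epsilon=\gamma$.
\end{lemma}

\section{Proofs of the Properties of the Mallows Model}\label{sec:props}

An \emph{inversion} of a ranking is a pair that it orders differently from $\pi$.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
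Only the pairs $x\in u$, $y\in v$ change order, and each changes the number of inversions by $s_\pi(x,y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Take any ranking $\sigma$, and gather the blocks of $J$ one at a time as follows. In a block $B$, choose the member $x$ that currently forms the fewest inversions with elements outside $B$. Delete the other members and replace $x$ by the word $B$. Since $B$ is contiguous in $\pi$, each member now forms as many inversions with outside elements as $x$ did, and there are none inside $B$. So the number of inversions does not increase. Blocks gathered earlier remain intact.

The result lies in $E_J$ and is at least as likely as $\sigma$. We can reconstruct $\sigma$ from it and the original positions of the at most $2|J|$ elements occurring in $J$. Summing over $\sigma$ gives $1\le n^{2|J|}M(E_J)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:majority}]
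Suppose that $y$ precedes $x$ in $\sigma$. Swapping them removes their inversion. The only other pairs affected involve an element $z$ between them in $\sigma$. The number of inversions that $z$ forms with $x$ and $y$ drops from two to zero if $z$ is also between them in $\pi$, and stays at one otherwise. Thus $E$ splits into pairs of rankings with probabilities $p$ (for $x$ first) and $p'\le\phi p$ (for $y$ first). Each pair contributes $p-p'\ge\frac{1-\phi}2(p+p')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
The derivative $\partial_\phi\ln M(\sigma)=\big(\dkt(\sigma,\pi)-\mathbb{E}_{\tau\sim M}\dkt(\tau,\pi)\big)/\phi$ has absolute value at most $n^2/\gamma\le\gamma^{-3}$. Hence also $\sum_\sigma|\partial_\phi M(\sigma)|\le\gamma^{-3}$. Integrate both bounds.
\end{proof}

\section{Retrieving the Central Rankings}\label{sec:list}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
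We treat $\pi_1$; the case of $\pi_2$ is symmetric. Let $(a,b)$ be a link of $\pi_1$ that $\pi_2$ reverses, or any link if $\pi_1=\pi_2$. Put $E=E_{\{(a,b)\}}$. Let $x,y\notin\{a,b\}$, with $x$ before $y$ in $\pi_1$, and note that $E$ is closed under swapping $x$ and $y$. For $t=\phi_2$, Lemma~\ref{lem:exchange} gives
\[
\mathbb{E}_{\sigma\sim\mu}\big[g(\sigma)s_\sigma(x,y)\big]
=\sum_{i=1,2}w_i\Big(1-\phi_2\,\phi_i^{s_{\pi_i}(a,b)}\Big)\sum_{\sigma\in E}M_i(\sigma)s_\sigma(x,y).
\]
By Lemmas~\ref{lem:blocks} and~\ref{lem:majority}, the term $i=1$ is at least $\gamma\cdot\gamma\cdot\frac\gamma2\cdot n^{-2}\ge\gamma^5/2$. The term $i=2$ is zero if $\pi_1\ne\pi_2$, and is nonnegative by Lemma~\ref{lem:majority} if $\pi_1=\pi_2$. So for the $t\in G$ nearest to $\phi_2$, the expectation is at least $\gamma^5/2-N^{-2}\ge\gamma^6$.

By Hoeffding's inequality~\cite{Hoeffding}, $N$ independent variables in $[-1,1]$ with means at least $m>0$ have a positive sum except with probability $e^{-Nm^2/2}$. Hence $x$ beats $y$ except with probability $e^{-N\gamma^{12}/2}$. If this happens for all such pairs, step 1(b) produces $\pi_1$ with $ab$ deleted, and step 1(c) adds $\pi_1$ to $L$. Take a union bound over the pairs and the two components.
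\end{proof}

\section{Establishing Identifiability}\label{sec:ident}

We show that four separated Mallows models are robustly linearly independent, and then deduce Lemma~\ref{lem:ident} by rounding.

\begin{lemma}[Independence]\label{lem:indep}
Let $0<\delta\le1/n$ and $k\le4$. Let $M_i=\Mal(\phi_i,\pi_i)$, $1\le i\le k$, where the pairs $(\phi_i,\pi_i)$ are distinct. Suppose that the $\phi_i$ lie in $[\delta,1-\delta]$, and that any two of them are equal or differ by at least $\delta$. Then every real combination $\nu=\sum_iz_iM_i$ satisfies
\[
\min_i|z_i|\le\delta^{-21}\|\nu\|\qquad\text{and}\qquad\max_i|z_i|\le\delta^{-66}\|\nu\|.
\]
\end{lemma}

It suffices to prove the first bound. It implies that deleting a term of smallest $|z_i|$ multiplies the norm by at most $1+\delta^{-21}\le\delta^{-22}$. After at most three such deletions one term is left, and its norm is $\max_i|z_i|$.

\subsection{Proof of Lemma~\ref{lem:indep}: the Case $k\le n$}

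Number the models so that $\phi_1$ is smallest. Assign a link of $\pi_1$ to each $h\ne1$ as follows. Each $h$ with $\phi_h=\phi_1$ has $\pi_h\ne\pi_1$, and receives a link that $\pi_h$ reverses. Then each $h$ with $\phi_h>\phi_1$ receives a link of its own, which is possible because $k-1\le n-1$. Since $k-1\le3$, at most one link is shared.

We process the assigned links one at a time, starting with the shared link if there is one. We maintain the set $J$ of processed links and a combination $f=\sum_ic_iM_i$. Initially $J=\emptyset$ and $f=\nu$.

Let $(a,b)$ be the next link, and let $h$ be an index to which it is assigned. Let $u$ be the block of $J$ that ends with $a$, and $v$ the block that starts with $b$. Put $r_i=\phi_i^{s_{\pi_i}(u,v)}$, and replace $J$ and $f$ by
\[
J'=J\cup\{(a,b)\},\qquad f'=\sum_ic_i\Big(1-\frac{r_i}{r_h}\Big)M_i.
\]
Write $m=|u||v|$. Since $|u|+|v|\le|J|+2\le4$, we have $m\le4$. Also $r_1=\phi_1^m$ and $r_h\ge\phi_h^m\ge\delta^4$. The step has three properties.

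\begin{enumerate}
\item \emph{It cancels every model assigned to $(a,b)$.} This is clear for $M_h$. If the link is shared, it is processed first, so $u=a$ and $v=b$. Then every model sharing it has $r_i=1/\phi_1=r_h$.

\item \emph{It multiplies the coefficient of $M_1$ by at least $\delta$.} If $\phi_h=\phi_1$, then $\pi_h$ reverses $(a,b)$, so $s_{\pi_h}(u,v)\le m-2$ and $r_1/r_h\le\phi_1^2\le1-\delta$. Otherwise $r_1/r_h\le(\phi_1/\phi_h)^m\le\phi_1/\phi_h\le1-\delta$.

\item \emph{It satisfies $\|f'\|_{E_{J'}}\le\delta^{-4}\|f\|_{E_J}$.} Replacing $uv$ by $vu$ is an injection $\sigma\mapsto\sigma'$ from $E_{J'}$ into $E_J\setminus E_{J'}$. By Lemma~\ref{lem:exchange}, $f'(\sigma)=f(\sigma)-f(\sigma')/r_h$ for $\sigma\in E_{J'}$. Take absolute values and sum.
\end{enumerate}

After at most three steps, $f=c_1M_1$ with $|c_1|\ge\delta^3|z_1|$ and $\|f\|_{E_J}\le\delta^{-12}\|\nu\|$. Lemma~\ref{lem:blocks} gives $M_1(E_J)\ge n^{-6}\ge\delta^6$. Therefore $\delta^9|z_1|\le\delta^{-12}\|\nu\|$. \qed

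\subsection{Proof of Lemma~\ref{lem:indep}: the Case $n=3$, $k=4$}

This computation is needed only for rankings of exactly three elements. The six rankings form a hexagon, in which $\dkt$ is the graph distance. There are three pairs of opposite vertices, so two central rankings, say $\pi_1$ and $\pi_2$, lie in the same pair. Number the vertices $0,\dots,5$ cyclically so that this pair is $\{0,3\}$. Moving a center to the opposite vertex amounts to replacing $\phi$ by $1/\phi$. Hence $M_i=v_i/\|v_i\|$, where $v_i$ is one of
\[
A(q)=(1,q,q^2,q^3,q^2,q),\quad B(q)=(q,1,q,q^2,q^3,q^2),\quad C(q)=(q,q^2,q^3,q^2,q,1),
\]
taken at some $q=q_i\in\{\phi_i,1/\phi_i\}$, and $v_1,v_2$ have type $A$. The $q_i$ lie in $[\delta,1/\delta]$, differ from $1$ by at least $\delta$, and are pairwise equal or at least $\delta$ apart.

Write $p(x)=(x-q_1)(x-q_2)(x-q_3)=\sum_{l=0}^3p_lx^l$, and define linear functionals
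\[
S(v)=\sum_{l=0}^3p_l\,v(l),\qquad D_t(v)=v(2)-v(4)-t\big(v(1)-v(5)\big).
\]
Then $S(A(q))=p(q)$, $D_t(A(q))=0$, and $D_t(B(q))=-D_t(C(q))=(1-q^2)(q-t)$. We choose a functional $F$ that vanishes on $v_1,v_2,v_3$, exchanging the indices $3$ and $4$ if necessary.
\begin{itemize}
\item If $v_3$ and $v_4$ both have type $A$, take $F=S$. If only $v_3$ does, take $F=D_0$.
\item If neither does and $q_3\ne q_4$, take $F=D_{q_3}$.
\item Otherwise $v_3=C(q)$ and $v_4=B(q)$ with $q=q_3$. Using $p(q)=0$, we get $S(v_3)=q^2(1-q^2)$ and $S(v_4)=q_1q_2(1-q^2)$. Take $F=S+qD_0$, so that $F(v_4)=(1-q^2)(q_1q_2+q^2)$.
\end{itemize}
In each case $|F(v_4)|\ge\delta^3$, and the coefficients of $F$ have absolute value at most $2\delta^{-3}$. Since $F(\nu)=z_4F(v_4)/\|v_4\|$ and $\|v_4\|\le6\delta^{-3}$, we get $|z_4|\le12\delta^{-9}\|\nu\|\le\delta^{-21}\|\nu\|$. \qed

\subsection{Proof of Lemma~\ref{lem:ident}}

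We look for a scale at which any two scaling parameters are either very close or well separated, a device familiar from Gaussian mixtures~\cite{MV}. In sorted order, $\phi_1,\phi_2,\hat\phi_1,\hat\phi_2$ have three gaps. So for some $\delta\in\{\gamma,\gamma^{73},\gamma^{73^2},\gamma^{73^3}\}$, no gap lies in $[\delta^{73},\delta)$. Split the four numbers into groups at the gaps of size at least $\delta$, and round each number down to the least member of its group.

Each group has diameter less than $3\delta^{73}\le\delta^{72}<\gamma$. By Lemma~\ref{lem:perturb}, rounding moves each mixture by at most $\delta^{69}$. The difference of the two rounded mixtures therefore has norm at most $\eta+2\delta^{69}\le\delta^{68}$. Collect the terms of this difference that have the same pair $(\phi,\pi)$. By Lemma~\ref{lem:indep}, every resulting coefficient has absolute value at most $\delta^2<\gamma$.

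All weights are at least $\gamma$, so each rounded component of either mixture occurs in the other. We can thus relabel so that the $i$th components agree after rounding, for $i=1,2$. This gives $\hat\pi_i=\pi_i$ and $|\hat\phi_i-\phi_i|<\gamma$. If the first and second rounded components differ, the coefficients are $\hat w_i-w_i$, so $|\hat w_i-w_i|<\gamma$. If they coincide, then $\pi_1=\pi_2$ and $|\phi_1-\phi_2|<\gamma$. \qed

\section{Wrapping up the Proof}\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $|G|\le N^2$ and $|L|\le n^3N^2$, and each likelihood is a rational number with $\poly(N)$ bits. So the algorithm runs in time $\poly(1/\gamma)$.

For correctness we use the usual square-root bound on likelihood ratios (see, e.g.,~\cite{WS}). Call $\mu'$ a \emph{grid mixture} if its weights and scaling parameters lie in $G$; its central rankings may be arbitrary. There are at most $(n!)^2N^6$ grid mixtures. They are $\gamma$-bounded, as is $\mu$. Let $R(\mu')$ be the product of $\mu'(\sigma)/\mu(\sigma)$ over the samples, and let $H=\sum_\sigma\sqrt{\mu(\sigma)\mu'(\sigma)}$, summed over all rankings. By Cauchy--Schwarz,
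\[
\|\mu-\mu'\|^2\le\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2\cdot\sum\big(\sqrt\mu+\sqrt{\mu'}\big)^2=4(1-H^2).
\]
If $\|\mu-\mu'\|>\eta$, then $H\le e^{-\eta^2/8}$, and Markov's inequality gives
\[
\Pr[R(\mu')\ge1/e]\le\sqrt e\;\mathbb{E}\sqrt{R(\mu')}=\sqrt e\,H^N\le2e^{-N\eta^2/8}=2e^{-1/(8\eta)}.
\]
Combine this with Lemma~\ref{lem:list}. Except with probability
\[
2(n!)^2N^6e^{-1/(8\eta)}+n^2e^{-N\gamma^{12}/2}\le2e^{-1/(16\eta)}\le n^{-3},
\]
we have $\pi_1,\pi_2\in L$, and every grid mixture with $R\ge1/e$ is within $\eta$ of $\mu$.

Assume that both hold. Rounding $w_1,\phi_1,\phi_2$ to $G$ gives a mixture $\mu^*$ that \textsc{Select} considers. By Lemma~\ref{lem:perturb}, this rounding changes each $\ln(w_iM_i(\sigma))$ by at most $(\gamma^{-1}+\gamma^{-3})N^{-2}\le1/N$. Thus $R(\hat\mu)\ge R(\mu^*)\ge1/e$, and so $\|\hat\mu-\mu\|\le\eta\le\epsilon$. Lemma~\ref{lem:ident} now gives items 1 and 2.
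\end{proof}

\section{Conclusions and Future Directions}

One exchange of adjacent elements suffices to list the central rankings, and for $n\ge4$ at most three exchanges of blocks isolate one of four Mallows models. The polynomial bounds obtained this way have enormous degree, mostly because of the search for a scale in Lemma~\ref{lem:ident}. Unlike the algorithm of~\cite{ABSV}, whose non-degenerate part was implemented, Algorithm 1 is not meant to be run with the constants stated. It would be useful to find an equally short proof with small exponents, and to see whether gluing also simplifies the results of~\cite{LM} for more than two components, where several links may be shared.

\end{document}
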